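# The Sparsity–Coherence Tradeoff for Global Minimizers of the Bilinear Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-and-sparse deconvolution asks for a short kernel $a_0$ and a sparse signal $x_0$, given their cyclic convolution. For every kernel, in every dimension $d$, we determine up to numerical constants the sparsity at which the *Bilinear Lasso* has the correct global minimizers. Let $x_0$ be Bernoulli–Gaussian with rate $\theta$, and let the observation be noiseless and polynomially long. The answer is governed by an explicit function $\kappa$ of the autocorrelation of $a_0$. If $\theta\kappa\le 1/256$, then with high probability the global minimizers converge to signed shifts of $(a_0,x_0)$ as the penalty vanishes. If $\theta\kappa\ge 40$, the truth is not even a local minimizer of the limiting problem. No incoherence or invertibility is assumed. For a discrete Gaussian blur of width $w$, the threshold is $\theta\asymp w^{-\max\{2,d\}}$. Under a separate sparsity condition, we also prove approximate recovery at a fixed penalty and with noise. The results describe minimizers and do not supply an algorithm for finding them.

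## 1 Introduction

A micrograph, a spike recording or a blurred star field consists of many translated copies of one pattern. The usual model is $y=a_0*x_0$, where the pattern $a_0$ is short and the activation map $x_0$ is sparse. *Short-and-sparse (SaS) deconvolution* is the task of recovering both factors, up to scale and shift. A standard formulation is the Bilinear Lasso, which combines a least squares fit, an $\ell^1$ penalty on $x$, and a unit $\ell^2$ norm constraint on $a$.

Kuo, Zhang, Lau and Wright [KZLW19] proved exact recovery by way of a simplified objective, which treats the shifts of the kernel as orthogonal. For a kernel of length $p_0$ and shift coherence $\mu$, their result needs $\mu$ small and $\theta\lessapprox 1/(p_0\sqrt\mu+\sqrt{p_0})$. Smooth kernels have $\mu$ close to one, and there the simplified objective fails. They report that the Bilinear Lasso often succeeds on such instances, and they single out its analysis as the main theoretical problem left open. They also ask for optimal sparsity–coherence tradeoffs. This leads to the following question.

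**Problem 1.1.** For which kernels $a_0$ and sparsity rates $\theta$ do the global minimizers of the Bilinear Lasso recover $(a_0,x_0)$?

We answer it up to numerical constants, for Bernoulli–Gaussian $x_0$, noiseless observations of polynomial size, and vanishing penalty. The threshold is $\theta\asymp1/\kappa(a_0)$, with $\kappa$ defined in (2.3). Below it, the signed shifts beat *every* other factorization with a short kernel. Above it, they lose to factorizations arbitrarily close to the truth. Local and global optimality therefore break down at the same order of sparsity, whatever the kernel.

For Gaussian blur, the answer depends on the dimension. In images and volumes, recovery is exact up to a constant number of sources per resolution cell. In one dimension, the admissible number per cell tends to zero as the blur widens.

**Organization of this paper.** Section 2 gives the model. Section 3 states the results and relates them to earlier work. Sections 4 and 5 present the main ideas, and Section 6 discusses limitations. The appendices contain the proofs.

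## 2 Formulation and Assumptions

### 2.1 The Bilinear Lasso over the Sphere

Signals are real functions on $G=\mathbb Z_m^d$, and $n=m^d$. The kernel $a_0$ has unit $\ell^2$ norm and is supported in $\{0,\dots,p_0-1\}^d$, with $m\ge4p_0$. As in [KZLW19], candidate kernels live on the larger window
$$W=\{-p_0+1,\dots,2p_0-2\}^d,\qquad p=|W|.$$
Let $\mathbb S^{p-1}$ be the set of unit vectors supported in $W$.

**Bilinear Lasso.** For $\lambda>0$, the problem is
$$\min_{a\in\mathbb S^{p-1}}\varphi_\lambda(a),\qquad \varphi_\lambda(a)=\min_x\ \tfrac12\|a*x-y\|_2^2+\lambda\|x\|_1. \tag{2.1}$$

**Vanishing penalty.** A positive penalty shrinks $x$, so exact recovery concerns the limit $\lambda\downarrow0$. The limiting problem is
$$\min_{a\in\mathbb S^{p-1},\,x}\ \|x\|_1\quad\text{s.t.}\quad a*x=y. \tag{2.2}$$
Indeed, if $(a_\star,x_\star)$ solves (2.2) and $(a_\lambda,x_\lambda)$ solves (2.1), then
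$$\tfrac12\|a_\lambda*x_\lambda-y\|_2^2+\lambda\|x_\lambda\|_1\le\lambda\|x_\star\|_1 .$$
So the pairs $(a_\lambda,x_\lambda)$ are bounded, and all their limit points solve (2.2).

Write $s_\ell$ for the cyclic shift by $\ell$. A *signed shift* of the truth is a pair $\pm(s_\ell[a_0],s_{-\ell}[x_0])$.

### 2.2 Analysis Setting and Assumptions

**Random sparsity model.** We take $x_0\sim_{\rm i.i.d.}\mathrm{BG}(\theta)$. That is, $x_0(i)=\omega(i)g(i)$, where the $\omega(i)\sim\mathrm{Ber}(\theta)$ and $g(i)\sim\mathcal N(0,1)$ are all independent.

**Coherence profile.** The kernel is arbitrary. Let $r(\ell)=\langle a_0,s_\ell[a_0]\rangle$, and let $\mu_1\ge\mu_2\ge\cdots$ be the values $|r(\ell)|$, $\ell\ne0$, in decreasing order. Then $\mu_1=\mu$ is the usual shift coherence, and $\mu<1$ because $a_0$ is short. Define
$$\boxed{\ \kappa(a_0)=1+\sum_{j\ge1}\mu_j^2+\max_{j\ge1}\frac{j\,\mu_j^2}{1-\mu_j}\ } \tag{2.3}$$
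The sum measures the total interference between shifts. The maximum measures how many shifts are nearly parallel, and how nearly.

## 3 Main Results: Exactness and Stability

### 3.1 The Tradeoff for Exact Recovery

Put $T=p\log n$. Our size assumption is
$$n\ge C_0\,\theta^{-10}T^{11},\qquad \frac{\#\{\xi:\hat a_0(\xi)=0\}}{n}\le\frac{\theta^4}{C_0T^5}, \tag{3.1}$$
where $\hat a_0$ is the discrete Fourier transform and $C_0$ is a numerical constant. A nonzero polynomial of degree less than $p_0$ in each variable vanishes on at most a fraction $dp_0/m$ of the frequency grid. Hence, for fixed $d$, condition (3.1) holds for *every* kernel once $m\ge\mathrm{poly}(p,1/\theta)$. It does not involve the size of the nonzero values of $\hat a_0$.

**Theorem 3.1 (Main Theorem).** *Let $y=a_0*x_0$ with $x_0\sim_{\rm i.i.d.}\mathrm{BG}(\theta)$, and assume (3.1). With probability at least $1-n^{-1/2}$, the following hold.*

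*(i) (Global optimality.) If $\theta\,\kappa(a_0)\le1/256$, then every feasible point $(a,x)$ of (2.2) satisfies*
$$\min_{\ell,\pm}\big\|x\mp s_\ell[x_0]\big\|_1\le C\theta^{-2}T\,\big(\|x\|_1-\|x_0\|_1\big), \tag{3.2}$$
*where $C$ is a numerical constant. The global minimizers of (2.2) are exactly the signed shifts whose kernel fits in $W$. The global minimizers of (2.1) converge to this set as $\lambda\downarrow0$.*

*(ii) (Local failure.) If $\theta\,\kappa(a_0)\ge40$, then $(a_0,x_0)$ is not a local minimizer of (2.2). The global minimizers of (2.1) stay bounded away from all signed shifts as $\lambda\downarrow0$.*

**Proof.** See Appendices C and D. ∎

The following families illustrate the theorem. The computations are in Appendix F, and implied constants may depend on $d$.

- *Generic.* If $a_0$ is uniform on its unit sphere, $\kappa$ is bounded in probability, so the threshold is a constant. The guarantee in [KZLW19] covers $\theta\lessapprox p_0^{-3/4}$.
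- *Prescribed coherence.* Every kernel is recovered when $\theta\lesssim(1-\mu)/(1+p\mu^2)$. For $d=1$ and $\mu\le1/2$, no condition in terms of $p$ and $\mu$ alone has a better order.
- *Gaussian blur.* Let $a_0(i)\propto\prod_{k\le d}\binom{w^2}{i_k}$ be the discrete Gaussian of integer width $w$. Then $1-\mu\asymp w^{-2}$ and
$$\kappa\asymp w^{\max\{2,d\}} .$$
A resolution cell of side $w$ contains $\theta w^d$ sources on average. The threshold allows a constant number for $d\ge2$, but only order $1/w$ for $d=1$.
- *Coherent and dense.* For every $k$, there is a kernel made of $k^d$ disjoint signed Gaussian lobes that still has $\kappa\asymp w^{\max\{2,d\}}$. Exact recovery is thus compatible with $\mu$ arbitrarily close to one and arbitrarily heavy overlap.

### 3.2 Recovery at a Fixed Penalty

Theorem 3.1 does not say how small $\lambda$ must be. The next result treats a fixed $\lambda$, tolerates adversarial noise, and needs far fewer samples. Let $K=\|\hat a_0\|_\infty^2$.

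**Theorem 3.2 (Stable Recovery).** *There are $c,C>0$, depending only on $d$, with the following property. Given $\varepsilon,\lambda\in(0,1]$, put*
$$L=\log\frac{Cp}{\varepsilon\theta},\qquad \tau=\frac{c\,\varepsilon^2}{L},\qquad R=\{\ell:|r(\ell)|\ge\tau^2/2\}.$$
*Let $x_0\sim_{\rm i.i.d.}\mathrm{BG}(\theta)$, and suppose that*
$$\theta\,\big(K+|R+R|\big)\le\tau^5,\qquad n\ge\frac{CKp\log^2n}{\varepsilon^4\lambda\theta}. \tag{3.3}$$
*With probability at least $1-C/n$, the following holds for every $y$ with $\|y-a_0*x_0\|_2^2\le c\,\varepsilon^4\lambda\theta n$ and every $a\in\mathbb S^{p-1}$:*
$$\varphi_\lambda(a)\le\varphi_\lambda(a_0)+c\,\varepsilon^2\lambda\theta n\quad\Longrightarrow\quad\min_{\ell,\pm}\|a\mp s_\ell[a_0]\|_2\le\varepsilon .$$

**Proof.** See Appendix E. ∎

Fix $\varepsilon$ and $\lambda$. The noise may then carry a constant fraction of the expected signal energy $\theta n$. For generic kernels, (3.3) allows $\theta=1/\mathrm{polylog}(p)$ with $n=p\,\mathrm{polylog}(p)$. For Gaussian blur, it allows $\theta=w^{-d}/\mathrm{polylog}(w)$ in every dimension. In one dimension there is thus a wide range, roughly $w^{-2}\ll\theta\ll w^{-1}$, in which the Bilinear Lasso is accurate but not exact.

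### 3.3 Relationship to the Literature

**SaS deconvolution.** The sphere-constrained formulation appears in [ZLK+17], which analyzes a simplified objective for a single spike. Algorithmic guarantees under incoherence conditions are given in [ZKW18] for an $\ell^4$ objective and in [KZLW19] for the simplified one. Those papers provide efficient methods, which we do not. Lau et al. [LQK+19] develop heuristics for minimizing the Bilinear Lasso with coherent kernels and observe a tradeoff empirically. Sun and Donoho [SD21] study a convex program for the inverse filter, whose success depends on an initial approximation to it. We know of no earlier global optimality theorem for the Bilinear Lasso that covers arbitrary kernels with overlapping copies.

**Normalization of the kernel.** A simplex constraint produces trivial global minimizers [LWDF11, BVG13]. The benefits of $\ell^2$ normalization are discussed in [WZ14, JRF18]. Theorem 3.1 quantifies how far those benefits extend in the Bernoulli–Gaussian model.

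**Dictionary learning.** The closest theory concerns the analogue of (2.2) for a square invertible dictionary and independent samples. Gribonval and Schnass [GS10] and Wu and Yu [WY18] give criteria for *local* optimality, and [WY18] obtains a local tradeoff of order $\mu^{-2}$ nonzeros. Our proof of part (ii) applies their first-order calculation along two explicit directions. Wang, Wu and Yu [WWY20] show that, under suitable conditions, the truth is the only sharp local minimizer, and they show that it need not be a global one. Hu and Huang [HH23] obtain global identifiability for a different objective, based on volume. The main contribution here is part (i).

**Techniques.** Bounded functions with prescribed correlations against random signs are the dual form of Khintchine's inequality. The split into large and small coefficients is classical in that setting [Mon90]. We need a version that loses almost nothing on the large coefficients and that also concentrates. Step 5 of Appendix B is the standard symmetrization argument for sampling subspaces of $\ell^1$ [Tal90].

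### 3.4 Notations

We write $I=\operatorname{supp}(x_0)$, $\sigma=\operatorname{sign}(x_0)$, and
$$N=\mathbb E\|x_0\|_1=\sqrt{2/\pi}\,\theta n .$$
The reversal of $f$ is $\check f$, its restriction to $J$ is $f_J$, and $\delta_0$ is the unit impulse. The average over frequencies is $\operatorname{avg}$. The transform is normalized so that $\widehat{f*h}=\hat f\hat h$ and $\|f\|_2^2=\operatorname{avg}|\hat f|^2$. In particular,
$$\|r\|_2^2=\operatorname{avg}|\hat a_0|^4\le K\le p .$$
For a symmetric set of frequencies $\Omega$, the filter $\pi_\Omega$ has transform $1_\Omega$. The letters $c,C$ denote positive numerical constants that may change from line to line. In Appendices E and F they may depend on $d$.

## 4 Certificates in Shift Space

A competing factorization is formally $x=h*x_0$, with $\hat h=\hat a_0/\hat a$. We bound $\|x\|_1$ from below by testing $x$ against a bounded random vector adapted to $a$.

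### 4.1 Shifts and Correlations

For two vectors $f,f'$, define the relative phase
$$U[f,f']=\hat f\,\overline{\hat f'}\big/\big|\hat f\hat f'\big|,$$
with value $0$ where the denominator vanishes. We attach to $a$ the vector $\tilde\beta$ with transform $|\hat a_0|^2\,U[a_0,a]$. It lists the correlations between the shifts of $a_0$ and a kernel with the Fourier phase of $a$ and the Fourier magnitude of $a_0$. Discarding the magnitude of $\hat a$ lets us control $\tilde\beta$ by $\kappa(a_0)$ alone.

**Definition 4.1 (Admissible vectors).** Let $b_1\ge b_2\ge\cdots$ be the magnitudes of the entries of $\beta\in\mathbb R^G$. We call $\beta$ *admissible* if $\beta(0)=0$, $\theta(1+\|\beta\|_2^2)\le1/128$, and
$$b_j\le(1-\theta)^{j+1}\quad\text{whenever } b_j>1/4 .$$

**Lemma 4.2 (Correlations are admissible).** *Suppose that $\theta\kappa\le1/256$ and that $|\tilde\beta|$ is largest at the origin. Then $|\tilde\beta(0)|\le1$, and $\beta=\tilde\beta-\tilde\beta(0)\delta_0$ is admissible.*

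**Proof.** See Appendix A.1. ∎

The hypothesis on the origin can always be arranged by shifting $(a,x)$.

### 4.2 Bounded Certificates with Prescribed Correlations

**Lemma 4.3 (Certificates).** *For each admissible $\beta$ there is a vector $q$, depending only on $\beta$, $\theta$ and $\sigma$, such that*
$$q_I=0,\qquad\|q\|_\infty\le1-\theta,\qquad \mathbb E\langle q,v*x_0\rangle=N\langle\beta,v\rangle\ \text{ for all }v .$$
*Let $\Lambda=1+\|\hat\beta\|_\infty+\|\beta\|_2^2$. For fixed $f,v$ and $t\ge1$, with probability at least $1-6e^{-t}$,*
$$|\langle q,f\rangle|\le C\Lambda\sqrt t\,\|f\|_2,\qquad \big|\langle q,v*x_0\rangle-N\langle\beta,v\rangle\big|\le C\Lambda\sqrt{nt}\,\|\hat v\|_\infty. \tag{4.1}$$
*These two bounds also hold with $(q,\beta,\Lambda)$ replaced by $(\sigma,\delta_0,1)$.*

**Proof.** See Appendix A.2. ∎

### 4.3 No Fixed Kernel Beats the Truth

Fix a unit vector $a$ with nowhere vanishing transform, shifted as in Lemma 4.2. The vector $\tilde\beta(0)\sigma+q$ has entries in $[-1,1]$. Therefore
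$$\frac{\mathbb E\|h*x_0\|_1}{N}\ \ge\ \langle\tilde\beta,h\rangle=\operatorname{avg}\frac{|\hat a_0|^3}{|\hat a|}\ \ge\ \operatorname{avg}\frac{3|\hat a_0|^2-|\hat a|^2}{2}=1. \tag{4.2}$$
The second inequality is the AM–GM bound $2s^3+t^3\ge3s^2t$. The final equality is where the sphere constraint enters. At no point does the argument need $a$ to be close to $a_0$.

## 5 From One Kernel to All Kernels

A minimizer depends on the data. It may make $\hat a$ tiny at selected frequencies, so that $h$ is arbitrarily large and long. Inequality (4.2) therefore cannot be made uniform by a net on the sphere.

We show that only a few frequencies can be exceptional in this way. We also make every error proportional to the distance from the truth, which is what gives exact recovery.

Let $\mathcal A$ be the set of vectors with at most $2p$ nonzero entries. For $f,f'\in\mathcal A$, take the inverse transform of $\tfrac14U[f,f']$ or of $|\hat a_0|^2U[f,f']$, and set its entry at the origin to zero. Let $\mathcal B$ be the set of admissible vectors obtained in this way.

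**Proposition 5.1 (Uniform transfer).** *Assume (3.1) and $\theta\le1/256$. Let $\theta^{-1}\sqrt{T/n}\le\eta\le1$ and $\nu=p\sqrt{\eta T}$. With probability at least $1-C/n$, the following hold, with constants independent of $\eta$.*

*(a) $\hat x_0$ vanishes nowhere, $\|x_0\|_2^2\le2\theta n$, and $\|x_0\|_1\le(1+\theta/4)N$.*

*(b) Suppose that $a,e\in\mathcal A$, $z\neq0$, $a*z=e*x_0$, and $\hat a$ has at most $\eta n$ zeros. Put $\zeta=\|z\|_1/N$. There is $0<M\le2\zeta\sqrt{T/\eta}$ such that*
$$\Omega=\{|\hat e|\ge M|\hat a|\},\qquad \hat v=(\hat e/\hat a)\,1_{\Omega^c}$$
*satisfy $|\Omega|\le C\eta n$ and*
$$\Big|v(0)-\frac{\langle\sigma,z\rangle}N\Big|\le C\nu\zeta,\qquad \langle\beta,v\rangle\le(1-\theta)\frac{\|z_{I^c}\|_1}{N}+C\nu\zeta\quad\text{for all }\beta\in\mathcal B .$$

*(c) There is a numerical $c_1>0$ with the following property. If $f,f'\in\mathcal A$ and $\Omega'=\{|\hat f|\ge|\hat f'|\}$ has at most $c_1n/T$ elements, then $\|u_I\|_1\le\frac14\|u\|_1$ for every $u$ with spectrum in $\Omega'$.*

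**Proof.** See Appendix B. ∎

We apply this with $z=x-\alpha x_0$ and $e=a_0-\alpha a$, for a suitable scalar $\alpha$. The factor $1-\theta$ in (b) leaves enough slack to absorb all the errors.

## 6 Discussion

**Finding the minimizers.** The theorems say when the Bilinear Lasso has the correct optimum, and what near-optimality implies. They do not exclude spurious local minimizers at higher objective values. A convergence proof for the methods of [LQK+19] on coherent kernels remains open.

**Exactness and stability.** For ill-conditioned kernels, the convergence in Theorem 3.1(i) may require extremely small $\lambda$. Theorem 3.2 avoids this, but we do not claim that its sparsity condition is optimal.

**Suboptimality in the analysis.** The exponents in (3.1) are large, and we have not tried to minimize them. We also do not know for which kernels the local and global thresholds coincide exactly.

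## Appendix A. Correlations and certificates

### A.1 Proof of Lemma 4.2

Define $u$ by $\hat u=\hat a_0\overline{U[a_0,a]}$. Then $\|u\|_2\le1$ and $\tilde\beta(\ell)=\langle s_{-\ell}[a_0],u\rangle$, so $|\tilde\beta(0)|\le1$. Also $\|\tilde\beta\|_2^2\le\|r\|_2^2\le\kappa$, which gives $\theta(1+\|\beta\|_2^2)\le2\theta\kappa\le1/128$.

Suppose that unit vectors $f,f'$ both have inner product at least $b\ge 0$ with $u$. Then $\|f+f'\|_2\ge2b$, and so $\langle f,f'\rangle\ge2b^2-1$. Apply this, with suitable signs, to $a_0$ and each of the $j$ shifts that give $b_1,\dots,b_j$. We obtain $\mu_j\ge2b_j^2-1$, and hence
$$1-b_j\ge(1-\mu_j)/4 .$$

Now let $b_j>1/4$, so that $j\le16\kappa$.

- If $\mu_j\ge1/2$, then (2.3) gives $1-\mu_j\ge j/(4\kappa)$, so $1-b_j\ge j/(16\kappa)$.
- If $\mu_j<1/2$, then $1-b_j\ge1/8\ge j/(128\kappa)$.

In both cases $b_j\le1-2j\theta\le(1-\theta)^{j+1}$. ∎

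### A.2 Proof of Lemma 4.3

1. (*Construction*) Let $\ell_1,\dots,\ell_k$ be the lags where $|\beta|>1/4$, in decreasing order of $|\beta|$. Then $k\le16\|\beta\|_2^2$. Put $\ell_0=0$ and $S_0=\{\ell_0,\dots,\ell_k\}$. For a vector $\gamma$ that vanishes on $S_0$, define
$$q(i)=\sum_{j=1}^k\frac{\beta(\ell_j)}{(1-\theta)^j}\,\sigma(i-\ell_j)\,E_j(i)+\tfrac12E_{k+1}(i)\sin\big((\gamma*\sigma)(i)\big),$$
where
$$E_j(i)=\prod_{h=0}^{j-1}\big(1-|\sigma(i-\ell_h)|\big).$$
At most one term of $q(i)$ is nonzero, and all terms vanish when $i\in I$. Admissibility gives $\|q\|_\infty\le1-\theta$. By independence and the symmetry of the signs,
$$\mathbb E[q(i)\sigma(i-\ell)]=\begin{cases}\theta\beta(\ell),&\ell\in S_0,\\ \theta\,\rho(\gamma)\,\psi(\gamma(\ell)),&\ell\notin S_0,\end{cases}$$
where
$$\psi(s)=\frac{\sin s}{1-\theta+\theta\cos s},\qquad \rho(\gamma)=\tfrac12(1-\theta)^{k+1}\prod_\ell\big(1-\theta+\theta\cos\gamma(\ell)\big).$$

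2. (*Choice of $\gamma$*) On $[-\pi/2,\pi/2]$ the function $\psi$ is odd and increasing, with $|\psi(s)|\ge2|s|/\pi$ and $|\psi(s)-s|\le Cs^2$. For $t\in[2,4]$, define $\gamma_t(\ell)=\psi^{-1}(t\beta(\ell))$ off $S_0$. Then $|\gamma_t|\le2\pi|\beta|$ entrywise, so
$$\tfrac12\ \ge\ \rho(\gamma_t)\ \ge\ \tfrac12\big(1-\theta(k+1)-\tfrac\theta2\|\gamma_t\|_2^2\big)\ \ge\ \tfrac12\big(1-36\,\theta(1+\|\beta\|_2^2)\big)\ \ge\ \tfrac14 .$$
By continuity, $t\rho(\gamma_t)=1$ for some $t\in[2,4]$. Fix this $\gamma=\gamma_t$. Then $\mathbb E[q(i)\sigma(i-\ell)]=\theta\beta(\ell)$ for all $\ell$. Since $\mathbb E[x_0\mid\sigma]=\sqrt{2/\pi}\,\sigma$, the expectation identity follows.

   Moreover, $\|\gamma-t\beta\|_1\le C\|\beta\|_2^2$. Off $S_0$ this follows from $|\psi(s)-s|\le Cs^2$, and on $S_0$ from $|\beta|\le4\beta^2$. Hence $\|\hat\gamma\|_\infty\le C\Lambda$.

3. (*Sensitivity*) Change $\sigma$ at one site $j$, and call the new certificate $q'$. On $j+S_0$ we have $|q'-q|\le2$. Elsewhere only the argument of the sine changes. Taylor's formula gives, for every $f$,
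$$|\langle f,q'-q\rangle|\le|(\check\gamma*\tilde f)(j)|+\sum_i\big(\gamma(i-j)^2+2\cdot1_{S_0}(i-j)\big)|f(i)| .$$
Here $\tilde f=f\,E_{k+1}\cos(\gamma*\sigma)$, with products taken entrywise, does not depend on $j$. By Parseval's identity and Young's inequality,
$$\sum_j\max_{q'}\langle f,q'-q\rangle^2\le C\Lambda^2\|f\|_2^2\qquad\text{for all }\sigma\text{ and }f. \tag{A.1}$$

4. (*Concentration*) The vector $q$ is odd in $\sigma$, so it has mean zero. The first bound in (4.1) follows from (A.1) and Fact G.1.

   For the second bound, let $\|\hat v\|_\infty\le1$. Represent $x_0(i)$ as $\sigma(i)|g(i)|$ with $g$ independent of $\sigma$. Given $\sigma$, the variable $\langle q,v*x_0\rangle$ is $\sqrt n$-Lipschitz in $g$, with mean $\sqrt{2/\pi}\,Z$, where $Z=\langle q,v*\sigma\rangle$. Gaussian concentration handles this deviation.

   Changing $\sigma(j)$ by $\Delta\in[-2,2]$ changes $Z$ by
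$$\langle q'-q,v*\sigma\rangle+\Delta\langle q,s_j[v]\rangle+\Delta\langle q'-q,s_j[v]\rangle .$$
   Summed over $j$, the squares of each of the three terms total at most $C\Lambda^2n$. We use (A.1) for the first and third, and $\|\check v*q\|_2^2\le n$ for the second. Fact G.1 completes the bound.

   Finally, (A.1) is immediate for $q=\sigma$ and $\Lambda=1$, so the same argument covers that case. ∎

## Appendix B. Uniform finite sample bounds (Proof of Proposition 5.1)

Bernstein's inequality gives the norm bounds in (a), and $x_0\neq0$ with probability at least $1-1/n$. Given a nonempty support, each $\hat x_0(\xi)$ is a nonzero linear function of a Gaussian vector, so it is almost surely nonzero.

1. (*Few filters*) For $f,f'\in\mathcal A$, put
$$D[f,f']=\{|\hat f|<|\hat f'|\},\qquad Q[f,f']=(\hat f/\hat f')\,1_{D[f,f']}.$$
Fix sets of size $2p$ containing the two supports. There are at most $n^{4p}$ choices. Let $F$ be the real or imaginary part of $\hat f(\xi)\overline{\hat f'(\xi)}$. For each $\xi$, each such $F$, and each $t\in\frac1{2n}\mathbb Z\cap[-1,1]$, record the signs of
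$$|\hat f(\xi)|^2-|\hat f'(\xi)|^2,\qquad F,\qquad F-t|\hat f'(\xi)|^2,\qquad F^2-t^2|\hat f(\xi)\hat f'(\xi)|^2 .$$
These signs determine $D$ exactly, and they determine $Q$ and $U$ to within $1/n$ at every frequency. There are at most $Cn^2$ polynomials, of degree at most $4$, in $4p$ variables. By Fact G.3, the pairs $(f,f')$ fall into at most $e^{CT}$ classes. Choose a representative of each class.

   It also follows that $\mathcal B$ has a subset $\mathcal B_0$ of size at most $e^{CT}$ that is $2\sqrt p/n$-dense in $\ell^2$. Every $\beta\in\mathcal B$ has $\|\beta\|_2^2\le p$ and $\Lambda\le4p$.

2. (*Union bound*) Apply (4.1), with $t$ a large multiple of $T$, to $\sigma$ and to the certificates of all $\beta\in\mathcal B_0$. Let $f$ and $v$ in (4.1) range over all shifts of the inverse transforms of $Q$, $1_D$ and $1_{D^c}$, for all representatives. These bounds hold simultaneously with probability at least $1-1/n$.

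   They extend to every pair in $\mathcal A^2$, with a larger constant. Indeed, a change of at most $1/n$ in the transform changes the left side of the first bound by at most $n^{-1/2}$. By (a), it changes the left side of the second by at most $C\Lambda$. Thus a filter with transform $Q$ satisfies the first bound with $\|f\|_2$ replaced by $\sqrt{|D|/n}$, and the second with $\|\hat v\|_\infty$ replaced by $1$. (If $D$ is empty, then $Q=0$.)

3. (*Few exceptional frequencies*) Choose $M$ between $\zeta\sqrt{T/\eta}$ and $2\zeta\sqrt{T/\eta}$ so that $|\hat e|\ne M|\hat a|$ wherever $\hat a\ne0$. Let $\Gamma=D[Ma,e]$, $\rho=|\Gamma|/n$ and $\hat f=Q[Ma,e]$. Then $\Omega\subseteq\Gamma\cup\{\hat a=0\}$.

   The equation $a*z=e*x_0$ gives $\pi_\Gamma*x_0=M^{-1}f*z$. Take inner products with $\sigma$ and use Step 2:
$$N\rho-C\sqrt{nT}\ \le\ \langle\sigma,\pi_\Gamma*x_0\rangle\ \le\ \frac{\|z\|_1}{M}\max_i|\langle\sigma,s_i[f]\rangle|\ \le\ CN\sqrt{\eta\rho}.$$
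   Since $\sqrt{nT}\le CN\eta$, we get $\rho\le C\eta$. Hence $|\Omega|\le C\eta n$.

4. (*Transfer*) We have $z=v*x_0+\pi_\Omega*z$ and $\hat v=M\,Q[e,Ma]$. For each pair $(q,\beta)$ in Step 2,
$$|\langle q,\pi_\Omega*z\rangle|\le Cp\sqrt{\eta T}\,\|z\|_1=CN\nu\zeta,$$
$$|\langle q,v*x_0\rangle-N\langle\beta,v\rangle|\le CpM\sqrt{nT}\le CN\nu\zeta .$$
Taking $q=\sigma$ gives the estimate for $v(0)$. For $\beta\in\mathcal B_0$, use $\langle q,z\rangle\le(1-\theta)\|z_{I^c}\|_1$. Passing from $\mathcal B_0$ to $\mathcal B$ costs at most $2\sqrt pM/n\le C\nu\zeta$. This proves (b).

5. (*Vectors with small spectrum*) Fix one of the at most $e^{CT}$ sets $\Omega'$, and let $\rho=|\Omega'|/n$. Define
$$Z=\sup_u\sum_i\omega(i)|u(i)|,$$
where $u$ has spectrum in $\Omega'$ and $\|u\|_1\le1$. Such $u$ satisfy $u=\pi_{\Omega'}*u$ and $\|u\|_2^2\le\rho$. Symmetrization and contraction give
$$\mathbb EZ\le\theta+2\,\mathbb E\sup_u\langle\sigma,u\rangle\le\theta+2\,\mathbb E\|\pi_{\Omega'}*\sigma\|_\infty\le\theta+C\sqrt{\rho\log n}.$$
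If $u$ attains the supremum, changing $\omega(i)$ lowers $Z$ by at most $|u(i)|$. By Fact G.1 and a union bound, $Z\le\theta+C\sqrt{\rho T}$ for all $\Omega'$, with probability at least $1-1/n$. This is at most $1/4$ when $\rho\le c_1/T$ and $c_1$ is small. ∎

## Appendix C. Global optimality (Proof of Theorem 3.1(i))

Take $\eta=c_2\theta^4/T^5$, where $c_2$ is a sufficiently small numerical constant. Then
$$\nu\le\sqrt{c_2}\,\theta^2/T. \tag{C.1}$$
If $C_0\ge c_2^{-2}$, then (3.1) gives $\theta^{-1}\sqrt{T/n}\le\eta$, and $\hat a_0$ has at most $\eta n$ zeros. We work on the event of Proposition 5.1.

1. (*Normalization*) Let $(a,x)$ be feasible, and put $\Delta=\|x\|_1-\|x_0\|_1$. If $\|x\|_1>2\|x_0\|_1$, then $\|x-x_0\|_1\le3\Delta$ and (3.2) holds. So assume $\|x\|_1\le2\|x_0\|_1$.

   Shift $(a,x)$ so that $|\tilde\beta|$ is largest at the origin. The shifted kernel still has at most $p$ nonzero entries. Set
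$$\alpha=\frac{\langle\sigma,x\rangle}{\|x_0\|_1},\qquad z=x-\alpha x_0,\qquad e=a_0-\alpha a .$$
   Then $|\alpha|\le2$, $\langle\sigma,z\rangle=0$, $e\in\mathcal A$ and $a*z=e*x_0$. Since $\hat x_0$ vanishes nowhere, every zero of $\hat a$ is a zero of $\hat a_0$.

   If $z=0$, then $e=0$ and $|\alpha|=1$, so (3.2) holds. Otherwise take $\zeta,M,\Omega,v$ from Proposition 5.1(b), and let $\zeta'=\|z_{I^c}\|_1/N$. Note that $|v(0)|\le C\nu\zeta$.

2. (*The error is not concentrated on the support*) We claim that
$$\zeta'\ge c\,\theta\zeta/T. \tag{C.2}$$
Let $M_1=\|z\|_1/(4n)$ and $\Omega_1=\{|\hat e|\ge M_1|\hat a|\}$.

   Suppose first that $|\Omega_1|\le c_1n/T$, and put $u=\pi_{\Omega_1}*z$. Off $\Omega_1$ we have $|\hat z|\le M_1|\hat x_0|$, so
$$\|z-u\|_1\le\sqrt n\,M_1\|x_0\|_2\le\tfrac14\|z\|_1 .$$
   By Proposition 5.1(c), $\|z_{I^c}\|_1\ge\frac34\|u\|_1-\frac14\|z\|_1\ge\frac14\|z\|_1$, which implies (C.2).

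   Suppose next that $|\Omega_1|>c_1n/T$. Let $\beta'$ be the inverse transform of $\frac14U[e,a]$, with its entry at the origin set to zero. Since $\|\beta'\|_2\le1/4$, it lies in $\mathcal B$. Moreover,
$$4\langle\beta',v\rangle\ \ge\ \operatorname{avg}|\hat v|-|v(0)|\ \ge\ M_1\Big(\frac{c_1}T-C\eta\Big)-C\nu\zeta .$$
   Here $M_1\ge\theta\zeta/6$. Proposition 5.1(b) and (C.1) now give (C.2), provided $c_2$ is small.

3. (*Using the sphere constraint*) Let $U=U[a_0,a]$ and
$$F=\tfrac12\big(3|\hat a_0|^2-|\hat a|^2\big)-\alpha|\hat a_0|^2\operatorname{Re}U .$$
Then $\operatorname{avg}F=1-\alpha\tilde\beta(0)\ge1-|\alpha|$. Off $\Omega$ we have $\hat v=\hat a_0/\hat a-\alpha$. As in (4.2),
$$\langle\tilde\beta,v\rangle=\operatorname{avg}\Big[1_{\Omega^c}\Big(\frac{|\hat a_0|^3}{|\hat a|}-\alpha|\hat a_0|^2\operatorname{Re}U\Big)\Big]\ \ge\ 1-|\alpha|-\operatorname{avg}[1_\Omega F]. \tag{C.3}$$

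4. (*The exceptional frequencies contribute little*) Where $\hat a_0=0$, we have $F\le0$. Elsewhere $\hat a\ne0$, and $\hat a_0=\alpha\hat a+\hat e$ gives
$$\alpha|\hat a_0|\operatorname{Re}U\ \ge\ \alpha^2|\hat a|-|\alpha||\hat e|\ \ge\ |\alpha|\big(|\hat a_0|-2|\hat e|\big).$$
Consequently,
$$F\le(1-|\alpha|)|\hat a_0|^2+\tfrac12\big(|\hat a_0|^2-|\hat a|^2\big)+4|\hat a_0||\hat e|\le Cp\|e\|_2 .$$
The last step uses $|1-|\alpha||\le\|e\|_2$, $|\hat e|\le\sqrt{2p}\,\|e\|_2$ and $|\hat a_0|,|\hat a|\le\sqrt p$. These also give $|\hat a_0|-|\hat a|\le3\sqrt p\,\|e\|_2$.

   Splitting Parseval's identity over $\Omega$ and its complement gives $\|e\|_2^2\le C\eta p\|e\|_2^2+M^2$. Hence $\|e\|_2\le2M$, and
$$\operatorname{avg}[1_\Omega F]\le C\eta pM\le C\nu\zeta. \tag{C.4}$$

5. (*Conclusion*) By Lemma 4.2, $\beta=\tilde\beta-\tilde\beta(0)\delta_0$ lies in $\mathcal B$. Combining (C.1)–(C.4) with Proposition 5.1(b), for small $c_2$,
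$$1-|\alpha|\le\langle\beta,v\rangle+C\nu\zeta\le(1-\theta)\zeta'+C\nu\zeta\le(1-\tfrac34\theta)\zeta' .$$
We have $\|x\|_1\ge|\alpha|\|x_0\|_1+\|z_{I^c}\|_1$ and $\|x_0\|_1\le(1+\theta/4)N$. Therefore
$$\Delta\ \ge\ \tfrac\theta2\|z_{I^c}\|_1\ \ge\ c\,\theta^2\|z\|_1/T .$$
The triangle inequality gives $\big||\alpha|-1\big|\,\|x_0\|_1\le\Delta+\|z\|_1$. Hence $\min_\pm\|x\mp x_0\|_1\le\Delta+2\|z\|_1$, which proves (3.2).

   If $\Delta=0$, then $x$ is a signed shift of $x_0$. Since $\hat x_0$ vanishes nowhere, $a$ is the corresponding signed shift of $a_0$. The statement about (2.1) follows from Section 2.1. ∎

## Appendix D. Local failure (Proof of Theorem 3.1(ii))

1. (*A feasible curve*) Let $v$ be supported on $\{\ell\ne0:r(\ell)\ne0\}$, with $\|v\|_\infty\le1$. For small $t>0$, put
$$a_t=a_0*(\delta_0-tv),\qquad x_t=(\delta_0-tv)^{-1}*x_0 ,$$
where the inverse is taken under convolution. The kernel $a_t$ is supported in $W$, so $(a_t/\|a_t\|_2,\ \|a_t\|_2x_t)$ is feasible. Its objective value is $\|x_0\|_1+tD+O(t^2)$, where
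$$D=\langle\sigma,v*x_0\rangle+\|(v*x_0)_{I^c}\|_1-\langle r,v\rangle\|x_0\|_1 .$$
Since $v(0)=0$,
$$\mathbb ED=n\sqrt{2/\pi}\,H,\qquad H=(1-\theta)\,\mathbb E\|v_I\|_2-\theta\langle r,v\rangle .$$
We will find $v$ with $H\le-\theta^2/60$.

2. (*Large total interference*) Suppose that $\theta\sum_j\mu_j^2\ge4$. Take $v=r-\delta_0$. Then $H\le\sqrt\theta\|v\|_2-\theta\|v\|_2^2\le-2$.

3. (*Nearly parallel shifts*) Otherwise, $\theta\kappa\ge40$ implies $\theta j\mu_j^2\ge35(1-\mu_j)$ for some $j$. Since $\theta j\mu_j^2<4$, we get
$$\mu_j>31/35,\qquad\theta j<5.1,\qquad1-\mu_j\le\theta j/35 .$$
Let $v=\operatorname{sign}(r)$ on the $j$ lags that give $\mu_1,\dots,\mu_j$, and $v=0$ elsewhere. With $B\sim\mathrm{Bin}(j-1,\theta)$,
$$(1-\theta)\,\mathbb E\|v_I\|_2=\theta j(1-\theta)\,\mathbb E(1+B)^{-1/2}\le\theta j\Big[1-\big(1-\tfrac1{\sqrt2}\big)\big(1-(1-\theta)^j\big)\Big].$$
Now $1-(1-\theta)^j\ge\theta j/(1+\theta j)\ge\theta j/6.1$, so the right side is at most $\theta j(1-\theta j/21)$. On the other hand, $\theta\langle r,v\rangle\ge\theta j(1-\theta j/35)$. Hence $H\le-(\theta j)^2/60$.

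4. (*Concentration*) Replacing $x_0(i)$ by an independent copy $x_0'(i)$ changes $D$ by at most
$$C\|v\|_1\big(|x_0(i)|+|x_0'(i)|\big)+C|(v*x_0)(i)| .$$
Since $\|v\|_1\le p$, the Efron–Stein inequality gives $\operatorname{Var}D\le Cnp^2$. By Chebyshev's inequality and (3.1),
$$\mathbb P[D\ge0]\le Cp^2/(n\theta^4)\le n^{-1/2}.$$
When $D<0$, the truth is not a local minimizer of (2.2). All signed shifts have the same objective value, so none is a global minimizer. Section 2.1 gives the statement about (2.1). ∎

## Appendix E. Stable recovery (Proof of Theorem 3.2)

Let $\delta=\varepsilon^2/2$. Call $a\in\mathbb S^{p-1}$ *far* if $\max_\ell|\langle a,s_\ell[a_0]\rangle|\le1-\delta$. A kernel that is not far lies within $\varepsilon$ of some $\pm s_\ell[a_0]$. Until the end of the last step, we take $y=a_0*x_0$.

Let $[s]_t$ denote $s$ clipped to $[-t,t]$. Put
$$H_t(s)=s[s]_t-\tfrac12[s]_t^2,\qquad h(t)=\mathbb EH_t(g),\quad g\sim\mathcal N(0,1).$$
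Then $0\le H_t(s)\le t|s|$ and $h'(t)=\mathbb E(|g|-t)_+$. So for $\lambda'=\lambda/(1-\delta/2)$ and a numerical $c_3>0$,
$$h(\lambda)\asymp\lambda,\qquad h(\lambda')\ge h(\lambda)+4c_3\delta\lambda .$$

1. (*Value at the truth*) Using $x=x_0-[x_0]_\lambda$ in (2.1) gives
$$\varphi_\lambda(a_0)\le\sum_iH_\lambda(x_0(i))+\tfrac12\sum_{i\ne j}r(i-j)[x_0(i)]_\lambda[x_0(j)]_\lambda .$$
The first sum has mean $\theta n\,h(\lambda)$ and variance at most $\lambda^2\theta n$. The second has mean zero and variance at most $C\lambda^2\theta^2Kn\le C\lambda^2\theta n$. By (3.3), $\delta^2\theta n$ is large. Hence, with probability at least $3/4$,
$$\varphi_\lambda(a_0)\le\theta n\,\big(h(\lambda)+c_3\delta\lambda\big). \tag{E.1}$$

2. (*Large correlations of a far kernel*) Fix a far $a$. Put $\beta=\check a*a_0$ and $S=\{|\beta|>\tau\}$. Then $\|\beta\|_\infty\le1-\delta$ and $\|\beta\|_2^2\le K$.

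   Take a maximal subset of $S$ whose pairwise differences lie outside $R$, and let $k$ be its size. The corresponding shifts of $a_0$ have a Gram matrix of norm at most $1+k\tau^2/2$. So $k\tau^2\le1+k\tau^2/2$, that is, $k\le2\tau^{-2}$. By maximality, $k$ translates of $R$ cover $S$. Therefore
$$\theta|S-S|\le4\tau^{-4}\theta|R+R|\le4\tau .$$
   Call $i\in I$ *isolated* if no other $j\in I$ has $i-j\in S-S$. Let $\chi_1$ equal $[x_0]_{\lambda'}$ at isolated sites and $0$ elsewhere. Each set $i-S$ contains at most one isolated site.

3. (*Small correlations*) Partition $G$ into boxes with sides between $4p_0$ and $8p_0$. Each set $i-\operatorname{supp}\beta$ meets at most $2^d$ boxes. Call a box $J$ *bad* if
$$\|\beta_{S^c}*(\chi_1)_J\|_\infty>2^{-d-1}\delta\lambda' .$$
Given $|x_0|$, the $i$-th entry of this convolution is a Rademacher sum with variance at most $\lambda'^2V_i$, where
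$$V_i=\sum_{\ell\notin S}\beta(\ell)^2\omega(i-\ell).$$
The summands of $V_i$ are at most $\tau^2$, and $\mathbb EV_i\le\theta K\le\tau^2$. By Bernstein's inequality, $V_i\le C\tau^2L$ with probability at least $1-e^{-10L}$.

   Apply Hoeffding's inequality and a union bound over the at most $Cp$ relevant indices $i$. If the constant in $\tau$ is small, each box is bad with probability at most $Cp\,e^{-10L}$.

   Let $\chi$ be $\chi_1$ with all bad boxes set to zero. Then
$$\|\beta*\chi\|_\infty\le(1-\delta)\lambda'+\delta\lambda'/2=\lambda .$$

4. (*Value at a far kernel*) The vector $u=a_0*\chi$ satisfies $\|\check a*u\|_\infty\le\lambda$. Weak duality for the Lasso gives
$$\varphi_\lambda(a)\ge\langle u,y\rangle-\tfrac12\|u\|_2^2=\mathcal Q(\chi),\qquad \mathcal Q(\chi):=\langle\chi,r*(x_0-\chi/2)\rangle .$$
We compare $\mathcal Q(\chi)$ with $\sum_iH_{\lambda'}(x_0(i))$, which has mean $\theta n\,h(\lambda')$ and variance at most $C\lambda^2\theta n$. There are three errors.

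   - The diagonal part of $\mathcal Q(\chi_1)$ omits the sites that are not isolated. Their expected contribution is at most $\lambda'\theta n\cdot\theta|S-S|\le8\tau\lambda\theta n$.
   - The off-diagonal part of $\mathcal Q(\chi_1)$ has second moment at most $C\lambda^2\theta^2Kn\le C\lambda^2\theta n$, because the signs are independent given $|x_0|$.
   - We have $|\mathcal Q(\chi)-\mathcal Q(\chi_1)|\le K\|\chi-\chi_1\|_2\|x_0\|_2$. This has expectation at most $CK\lambda n\,(\theta p\,e^{-10L})^{1/2}$.

   With suitable constants in the theorem, the standard deviation and the mean size of each error are arbitrarily small multiples of $\delta\lambda\theta n$. So, with probability at least $3/4$,
$$\varphi_\lambda(a)\ge\theta n\,\big(h(\lambda)+3c_3\delta\lambda\big). \tag{E.2}$$

5. (*Uniformity and noise*) Put
$$f_a=\sqrt{2\varphi_\lambda(a)}=\min_x\big(\|a*x-y\|_2^2+2\lambda\|x\|_1\big)^{1/2}.$$
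This is $1$-Lipschitz in $y$, and its square is convex in $y$. As a function of $x_0$, it is therefore quasi-convex and $\sqrt K$-Lipschitz.

   Condition on $\|x_0\|_\infty\le2\sqrt{\log n}$. This event has probability at least $1-1/n$ and preserves independence. On it, every minimizing $x$ has $\|x\|_1\le\|y\|_2^2/(2\lambda)\le n^4$. Hence $|f_a-f_{a'}|\le n^4\|a-a'\|_2$.

   Take an $n^{-4}$-net of the far kernels with at most $(3n^4)^p$ points. Apply Fact G.2 to these points and to $a_0$. With probability at least $1-C/n$, each of these $f_a$ is within $C\sqrt{Kp}\log n$ of its median. By (3.3), this is a small multiple of $\delta\sqrt{\lambda\theta n}$. The medians obey the bounds given by (E.1) and (E.2). Thus all far $a$ satisfy
$$f_a-f_{a_0}\ge c\,\delta\sqrt{\lambda\theta n},\qquad f_a\ge c\sqrt{\lambda\theta n}.$$
   Noise of the allowed size changes each $f_a$ by a small multiple of $\delta\sqrt{\lambda\theta n}$. Both inequalities therefore persist, with a smaller constant. Multiplying them gives $\varphi_\lambda(a)-\varphi_\lambda(a_0)>c\,\varepsilon^2\lambda\theta n$ for every far $a$. ∎

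## Appendix F. Computing the tradeoff

**Generic kernels.** By sign symmetry,
$$\mathbb E\sum_j\mu_j^2=\sum_{i\ne i'}\mathbb E\,a_0(i)^2a_0(i')^2\le1 .$$
Standard concentration bounds give $\mu\le C\sqrt{\log p/p}$ and $K\le C\log p$ with probability tending to one. When $\mu\le1/2$, we have $\kappa\le1+3\sum_j\mu_j^2$. In Theorem 3.2, $R=\{0\}$ as soon as $\mu<\tau^2/2$.

**Prescribed coherence.** At most $p$ lags have $r(\ell)\ne0$, so $\kappa\le1+2p\mu^2/(1-\mu)$.

For the matching example, let $d=1$ and $1/p_0\le t\le1$. Take $a_0$ proportional to $\delta_0+\sqrt{t/p_0}\;1_{[0,p_0)}$. Then $\mu\le2t$, and $r(\ell)\ge t/8$ for $1\le\ell\le p_0/2$. Hence $\kappa\gtrsim1+pt^2$.

**Gaussian blur.** By Vandermonde's identity, $r$ is a product over coordinates of the factors
$$\binom{2w^2}{w^2+\ell_k}\Big/\binom{2w^2}{w^2}=\prod_{i=1}^{|\ell_k|}\Big(1-\frac{2i-1}{w^2+i}\Big).$$
Hence
$$1-|\ell|^2/w^2\le r(\ell)\le e^{-|\ell|^2/(2w^2)} .$$
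This gives $\|r\|_2^2\asymp w^d$, $K=\|r\|_1\asymp w^d$, and $|R+R|\le Cw^d\log^{d/2}(2/\tau)$. It also gives $\mu_j\le e^{-u}$ with $u=cj^{2/d}/w^2$, so that
$$\frac{j\mu_j^2}{1-\mu_j}\le\frac{je^{-u}}{u}\le Cw^du^{d/2-1}e^{-u}.$$
The right side is $O(w^d)$ for $d\ge2$ and $O(w^2/j)$ for $d=1$. Finally, $\mu_1=w^2/(w^2+1)$, so the term $j=1$ is at least $w^2/2$.

**Coherent and dense kernels.** Suppose that two unit kernels satisfy $B^{-1}|\hat a'|^2\le|\hat a|^2\le B|\hat a'|^2$. Since $1-|r(\ell)|=\min_\pm\frac12\|a\mp s_\ell[a]\|_2^2$, Parseval's identity gives
$$1-\mu_j\ge(1-\mu_j')/B,\qquad\|r\|_2^2\le B^2\|r'\|_2^2 .$$
So $j\mu_j^2/(1-\mu_j)$ is at most $4B\kappa(a')$ if $\mu_j'\ge1/2$, and at most $2B\|r\|_2^2$ otherwise. Thus $\kappa(a)\le5B^3\kappa(a')$, and symmetrically.

For every large $k$ there is a polynomial $P$ with $k$ coefficients in $\{\pm1\}$ and $|P|\asymp\sqrt k$ on the unit circle [BBM+20]. Convolve the Gaussian kernel, along each coordinate, with the coefficient sequence of $P(z^{w^2+1})$, and normalize. The result has $k^d$ disjoint lobes and the same $\kappa$ up to constants. For the finitely many remaining $k$, use $P(z)=k+z+\dots+z^{k-1}$, which has no zeros on the unit circle.

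## Appendix G. Tools

Besides the three facts below, we use the inequalities of Bernstein, Hoeffding and Efron–Stein, Gaussian concentration, symmetrization and contraction, all as in [BLM13].

**Fact G.1** ([BLM13, Theorem 6.7]). *Let $Z$ be a function of independent random variables, and let $Z_j$ be its infimum over the $j$-th variable. If $\sum_j(Z-Z_j)^2\le V$ almost surely, then $\mathbb P[Z>\mathbb EZ+t]\le e^{-t^2/(2V)}$.*

**Fact G.2** (Talagrand; [BLM13, Theorem 7.12]). *Let $X$ have independent coordinates in $[-B,B]$. If $f$ is quasi-convex and $\Lambda$-Lipschitz, then*
$$\mathbb P\big[|f(X)-\operatorname{Med}f(X)|>t\big]\le4e^{-t^2/(16B^2\Lambda^2)} .$$

**Fact G.3** ([War68, PR93]). *A family of $s\ge k$ real polynomials of degree at most $D$ in $k$ variables realizes at most $(CDs/k)^k$ sign patterns in $\{-,0,+\}^s$.*
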